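\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mN}{\mathcal{N}}

\title{Equilibria of the Fragile multi-CPR Game: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a Fragile multi-CPR Game, $n$ prospect-theoretic players divide their endowments among $m$ common-pool resources, each of which may collapse under heavy use. Assuming smooth, strictly decreasing and concave effective rates of return, Pelekis et al.~\cite{PPATP} proved that the set of Generalized Nash equilibria of the game is non-empty and, when $m\le n$, of Lebesgue measure zero. We give a short proof of both statements, under the same assumptions and constraint policies, and for all $m$ and $n$. Every player turns out to have exactly one best response, on which the constraints have no effect. The two statements then follow from the theorems of Brouwer and Fubini, respectively. By a separate argument, adapted from the theory of routing games, we show that in this setting the equilibrium is unique, which confirms three conjectures from~\cite{PPATP}.
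\end{abstract}

\noindent\emph{Keywords and phrases}: CPR games; best response; Generalized Nash equilibrium

\noindent\emph{MSC (2020)}: 91A06; 91A10

\section{Prologue, earlier work and main results}

This article is about a game in which several players draw on common-pool resources (CPRs for short), such as fisheries or communication channels, that become less reliable the more they are used. Each player collects her own returns but shares with everybody the risk that she creates. This is the conflict behind Hardin's ``tragedy of the commons''~\cite{Hardin}, and equilibrium analysis is a standard way of studying it (see~\cite{OGW}). Our purpose is to simplify the analysis of the \emph{Fragile multi-CPR Game} of Pelekis, Promponas, Alvarado, Tsiropoulou and Papavassiliou~\cite{PPATP}. We first recall its predecessor with one resource.

\subsection{Fragile CPR game}

In the game of Hota, Garg and Sundaram~\cite{HGS}, each player invests part of a unit endowment in a single CPR. If the investments add up to $t$, then the CPR collapses with probability $p(t)$, in which case all investments are lost, and otherwise it multiplies each of them by $\mR(t)>1$. Following prospect theory~\cite{KT}, player $i$ assigns the value $u^{a_i}$ to a gain of size $u$, and the value $-k_iu^{a_i}$ to a loss of size $u$. An investment $x_i$ is therefore worth
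\[
x_i^{a_i}\cdot\big((\mR(t)-1)^{a_i}(1-p(t))-k_i\,p(t)\big)
\]
to her in expectation. Under the case $m=1$ of Assumption~\ref{ass} below, this game has exactly one Nash equilibrium~\cite{HGS}.

\subsection{Fragile multi-CPR game}

Now let there be $n\ge1$ players and $m\ge1$ CPRs, and write $[n]=\{1,\ldots,n\}$. The $j$-th CPR has its own failure probability $p_j$ and its own rate of return $\mR_j>1$. Its \emph{effective rate of return} to player $i$ is
\[
\mF_{ij}(t)=(\mR_j(t)-1)^{a_i}(1-p_j(t))-k_i\,p_j(t),\qquad t\ge0 .
\]
A strategy of player $i$ is a point $\xb_i=(x_{i1},\ldots,x_{im})$ of the simplex
\[
C_m=\{\zb\in[0,1]^m : z_1+\cdots+z_m\le1\}.
\]
For a profile $\xb=(\xb_1,\ldots,\xb_n)\in\mC_n:=(C_m)^n$, let $\xb_{-i}$ be the list of strategies of the opponents of player $i$, and let $s_{ij}=\sum_{\ell\ne i}x_{\ell j}$ be the amount they invest in the $j$-th CPR. By playing $\zb\in C_m$ against $\xb_{-i}$, player $i$ obtains the \emph{utility}
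\begin{equation}\label{utility}
\mV_i(\zb;\xb_{-i})=\sum_{j\in[m]}z_j^{a_i}\,\mF_{ij}(z_j+s_{ij}).
\end{equation}

\begin{assumption}\label{ass}
For all $i\in[n]$ and $j\in[m]$:
\begin{enumerate}
\item $p_j(0)=0$, and $p_j(t)=1$ for $t\ge1$;
\item $0<a_i\le1$ and $k_i>0$;
\item $\mF_{ij}$ is continuous, and $\mF_{ij}'<0$ and $\mF_{ij}''<0$ on $(0,1)$.
\end{enumerate}
\end{assumption}

This is~\cite[Assumption~2]{PPATP}, with two of its conventions written out. Continuity is taken for granted there (see the proof of~\cite[Lemma~1]{PPATP}), and the conditions on the derivatives refer to $(0,1)$, since $\mF_{ij}=-k_i$ on $[1,\infty)$.

As $\mF_{ij}(0)>0$, there is a number $\omega_{ij}\in(0,1)$ such that $\mF_{ij}$ is positive on $[0,\omega_{ij})$, zero at $\omega_{ij}$, and negative on $(\omega_{ij},\infty)$. The \emph{constraint policies} of~\cite[Section~3]{PPATP} are
\begin{equation}\label{policy}
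\vartheta_i(\xb_{-i})=\big\{\zb\in C_m : z_j\le\max\{0,\,\omega_{ij}-s_{ij}\}\text{ for all }j\in[m]\big\}.
\end{equation}

\begin{definition}[GNE]
A profile $\xb\in\mC_n$ is a \emph{Generalized Nash equilibrium} if, for each $i\in[n]$, the strategy $\xb_i$ belongs to $\vartheta_i(\xb_{-i})$ and maximizes $\mV_i(\,\cdot\,;\xb_{-i})$ on that set. We write $\mN$ for the set of all GNEs.
\end{definition}

Here and below, GNEs are always taken with respect to the policies~\eqref{policy}. The main result of~\cite{PPATP}, stated there as Theorems~2 and~4, is the following, except that its second part is proved there under the additional hypothesis $m\le n$.

\begin{theorem}\label{main}
Let a Fragile multi-CPR Game with $n\ge1$ players and $m\ge1$ CPRs satisfy Assumption~\ref{ass}. Then $\mN$ is non-empty, and its $nm$-dimensional Lebesgue measure is zero.
\end{theorem}

The short proof of Theorem~\ref{main} is the main point of this article. One more argument determines the size of $\mN$ exactly.

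\begin{theorem}\label{unique}
Under the hypotheses of Theorem~\ref{main}, the set $\mN$ consists of a single profile.
\end{theorem}

Conjectures~1, 2 and~3 of~\cite{PPATP} assert, respectively, that $\mN$ is finite, that the GNEs give rise to finitely many vectors of total investments, and that $|\mN|=1$ when $n\ge m$. All three follow from Theorem~\ref{unique}.

\subsection{Outline of the proofs and their sources}

In~\cite{PPATP}, existence is deduced from an equilibrium theorem of Arrow--Debreu type, after a verification that the policies~\eqref{policy} are upper and lower semicontinuous. The statement about measure takes four further sections. The KKT conditions sort the best responses into two types, two families of auxiliary functions are shown to be monotone, the vectors of total investments at the GNEs are shown to form an antichain, and results on the measure of antichains and on preimages of null sets finish the proof.

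We need none of these steps. It is suggested in~\cite[Sections~1.3 and~9]{PPATP} that best responses may fail to be unique when there are several CPRs. We observe that they are always unique, and that they stay the same when the policies are removed. The set $\mN$ is thus an intersection of $n$ graphs of continuous maps. These graphs meet by Brouwer's theorem, and each of them is null by Fubini's theorem. Applying Brouwer's theorem to the best response map is classical, and is done for $m=1$ in~\cite{HGS}. The only computation we need, namely~\eqref{second}, is the one in~\cite[Lemma~1]{PPATP}, where it is attributed to~\cite{HGS}.

The idea behind Theorem~\ref{unique} is due to Orda, Rom and Shimkin~\cite{ORS}, who proved uniqueness of equilibrium for routing on parallel links by comparing marginal costs at two equilibria. We follow the form of this argument, free of Lagrange multipliers, that appears in Harks and Timmermans~\cite[Section~4]{HT}; see also Harks~\cite[Theorem~4.1]{Harks}. Our contribution is its adaptation to the present game, in which utilities need not be concave on the whole strategy space, marginal utilities may be infinite, and endowments may be left partly unspent.

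\subsection{Organization}

Sections~\ref{sec:br} and~\ref{sec:main} contain the entire proof of Theorem~\ref{main}. Theorem~\ref{unique} is proved in Section~\ref{sec:unique}, and Section~\ref{sec:end} comments on the role of differentiability.

\section{Uniqueness of best response}\label{sec:br}

Assumption~\ref{ass} is in force in Sections~\ref{sec:br}--\ref{sec:unique}.

\begin{lemma}\label{br}
For every $i\in[n]$ and every $\xb_{-i}$, the function $\mV_i(\,\cdot\,;\xb_{-i})$ has exactly one maximizer on $C_m$, denoted $B_i(\xb_{-i})$. This point is also its only maximizer on $\vartheta_i(\xb_{-i})$.
\end{lemma}

\begin{proof}
A maximizer on $C_m$ exists by continuity and compactness. If $\zb\in C_m\setminus\vartheta_i(\xb_{-i})$, then $z_j>0$ and $z_j+s_{ij}>\omega_{ij}$ for some $j$. The $j$-th term of~\eqref{utility} is then negative, and replacing $z_j$ by $0$ raises the utility. Hence every maximizer on $C_m$ lies in the subset $\vartheta_i(\xb_{-i})$, and so the two sets have the same maximizers.

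It remains to check that~\eqref{utility} is strictly concave on the convex set $\vartheta_i(\xb_{-i})$. If $s_{ij}\ge\omega_{ij}$, then the coordinate $z_j$ vanishes on this set. Otherwise $z_j$ stays in $[0,\omega_{ij}-s_{ij}]$, and in the interior of this interval the $j$-th term of~\eqref{utility} has second derivative
\begin{equation}\label{second}
a_i(a_i-1)z_j^{a_i-2}\,\mF_{ij}+2a_iz_j^{a_i-1}\,\mF_{ij}'+z_j^{a_i}\,\mF_{ij}''<0,
\end{equation}
because $\mF_{ij}>0$ and $\mF_{ij}',\mF_{ij}''<0$ at $z_j+s_{ij}$. Being continuous, the term is strictly concave on the closed interval. Summing over $j$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{main}: existence and measure zero}\label{sec:main}

We use Brouwer's theorem in its usual form: a continuous map from a non-empty compact convex subset of a Euclidean space to itself has a fixed point.

\begin{proof}[Proof of Theorem~\ref{main}]
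If $n=1$, then $\mN$ is a single point by Lemma~\ref{br}, so let $n\ge2$. The same lemma shows that
\[
\Gamma_i=\{\xb\in\mC_n : \mV_i(\xb_i;\xb_{-i})\ge\mV_i(\zb;\xb_{-i})\text{ for all }\zb\in C_m\}
\]
is the graph $\{\xb : \xb_i=B_i(\xb_{-i})\}$ of $B_i$, and that $\mN=\Gamma_1\cap\cdots\cap\Gamma_n$. Each $\Gamma_i$ is closed, since $\mV_i$ is continuous.

A map into a compact set is continuous if its graph is closed. Hence
\[
\xb\mapsto\big(B_1(\xb_{-1}),\ldots,B_n(\xb_{-n})\big)
\]
is a continuous map of $\mC_n$ to itself. By Brouwer's theorem it has a fixed point, and this point lies in $\mN$.

For each $\xb_{-1}$, the section $\{\xb_1 : (\xb_1,\xb_{-1})\in\Gamma_1\}$ is a single point of $\mathbb{R}^m$. By Fubini's theorem the closed set $\Gamma_1$ has measure zero, and so does its subset $\mN$.
\end{proof}

\section{Proof of Theorem~\ref{unique}: uniqueness of GNE}\label{sec:unique}

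Let $T_j(\xb)=\sum_{i\in[n]}x_{ij}$ be the total investment in the $j$-th CPR. Whenever $t:=T_j(\xb)<\omega_{ij}$, define the \emph{marginal utility} $D_{ij}(\xb)$ as the derivative of the $j$-th term of~\eqref{utility} at $z_j=x_{ij}$, taken from the right if $x_{ij}=0$. Explicitly,
\begin{equation}\label{marginal}
D_{ij}(\xb)=
\begin{cases}
a_ix_{ij}^{a_i-1}\,\mF_{ij}(t)-x_{ij}^{a_i}\,|\mF_{ij}'(t)|, &\text{if } x_{ij}>0,\\
\mF_{ij}(t), &\text{if } x_{ij}=0\text{ and }a_i=1,\\
+\infty, &\text{if } x_{ij}=0\text{ and }a_i<1.
\end{cases}
\end{equation}
By Lemma~\ref{br}, at a GNE no player gains by deviating to any point of $C_m$. We use this freely.

\begin{lemma}\label{compare}
Let $\xb\in\mN$ and suppose that $x_{ij}>0$. Then $T_j(\xb)<\omega_{ij}$, and:
\begin{enumerate}
\item $D_{ij}(\xb)\ge0$, and $D_{ij}(\xb)\ge D_{ir}(\xb)$ for every $r\in[m]$ such that $D_{ir}(\xb)$ is defined.
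\item If $\yb\in\mC_n$ satisfies $y_{ij}<x_{ij}$ and $T_j(\yb)\le T_j(\xb)$, then $D_{ij}(\yb)$ is defined and $D_{ij}(\yb)>D_{ij}(\xb)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{policy} we have $T_j(\xb)\le\omega_{ij}$. If equality held, halving $x_{ij}$ would raise the $j$-th term of~\eqref{utility} from zero to a positive value. So $T_j(\xb)<\omega_{ij}$.

Player $i$ may withdraw a small amount from the $j$-th CPR, and either keep it or invest it in the $r$-th CPR. Neither deviation is profitable, which gives the first statement.

In the second statement $T_j(\yb)<\omega_{ij}$, so $D_{ij}(\yb)$ is defined. For $u>0$ and $0<t<\omega_{ij}$, the quantity $a_iu^{a_i-1}\mF_{ij}(t)$ is non-increasing in $u$ and in $t$, while $u^{a_i}|\mF_{ij}'(t)|$ is strictly increasing in both. This settles the case $y_{ij}>0$. If $y_{ij}=0$, then either $D_{ij}(\yb)=+\infty$, or $a_i=1$ and $D_{ij}(\yb)=\mF_{ij}(T_j(\yb))\ge\mF_{ij}(T_j(\xb))>D_{ij}(\xb)$.
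\end{proof}

\begin{proof}[Proof of Theorem~\ref{unique}]
By Theorem~\ref{main} a GNE exists. Suppose that $\xb$ and $\yb$ are distinct GNEs. After interchanging them if necessary, we can find a set $J\subset[m]$ and a player $i$ such that
\begin{equation}\label{split}
T_j(\xb)\le T_j(\yb)\ \text{ for } j\in J,\qquad
T_r(\xb)\ge T_r(\yb)\ \text{ for } r\notin J,\qquad
\sum_{j\in J}x_{ij}<\sum_{j\in J}y_{ij}.
\end{equation}
Indeed, if all totals agree, we may assume that $x_{ij}<y_{ij}$ for some $i,j$, and take $J=\{j\}$. If not, we may assume that $J=\{j : T_j(\xb)<T_j(\yb)\}$ is non-empty. The players together then invest more in $J$ under $\yb$ than under $\xb$, and hence so does one of them.

Choose $j\in J$ with $x_{ij}<y_{ij}$. Lemma~\ref{compare}, applied to the GNE $\yb$, gives $D_{ij}(\xb)>D_{ij}(\yb)\ge0$. Thus player $i$ spends her whole endowment under $\xb$, for otherwise she would gain by raising $x_{ij}$ slightly. She cannot spend more than that under $\yb$, so the last inequality in~\eqref{split} forces $x_{ir}>y_{ir}$ for some $r\notin J$. Lemma~\ref{compare}, applied to the GNE $\xb$, now gives $D_{ir}(\yb)>D_{ir}(\xb)$. Since $y_{ij}>0$ and $x_{ir}>0$, the first statement of the lemma links the two strict inequalities:
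\[
D_{ij}(\xb)>D_{ij}(\yb)\ge D_{ir}(\yb)>D_{ir}(\xb)\ge D_{ij}(\xb).
\]
This is impossible.
\end{proof}

\section{Concluding remarks}\label{sec:end}

By Lemma~\ref{br}, the GNEs are precisely the pure Nash equilibria of the game without constraint policies. Under Assumption~\ref{ass}, Theorem~\ref{unique} therefore extends the uniqueness theorem of~\cite{HGS}, with its original notion of equilibrium, to any number of CPRs.

Theorem~\ref{main} remains true if the third part of Assumption~\ref{ass} only requires $\mF_{ij}$ to be continuous, concave and strictly decreasing on $[0,1]$. Derivatives entered its proof only through~\eqref{second}. To avoid them, put $f(u)=u^{a_i}$ and $g(u)=\mF_{ij}(u+s_{ij})$ on $[0,\omega_{ij}-s_{ij}]$. Both functions are non-negative and concave, and $(f(u)-f(v))(g(u)-g(v))<0$ for $u\ne v$. Hence
\[
f\Big(\frac{u+v}{2}\Big)\,g\Big(\frac{u+v}{2}\Big)\ge\frac{(f(u)+f(v))(g(u)+g(v))}{4}>\frac{f(u)g(u)+f(v)g(v)}{2},
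\]
which is enough to exclude two distinct maximizers in Lemma~\ref{br}.

Theorem~\ref{unique} fails in this generality, as does its counterpart for congestion games~\cite[Section~6]{HT}. Take $n=2$, $m=1$, $a_i=k_i=1$, $\mR_1\equiv2$ and $p_1(t)=\frac12\max\{t,3t-1\}$ on $[0,1]$, so that $\mF_{i1}(t)=\min\{1-t,2-3t\}$ there. When the total investment is $\frac12$, the utility of a player who invests $u>0$ has left derivative $\frac12-u$ and right derivative $\frac12-3u$. By concavity, every profile $(u,\frac12-u)$ with $\frac16\le u\le\frac13$ is a GNE.

Finally, Conjecture~4 of~\cite{PPATP} concerns the convergence of best response dynamics. Lemma~\ref{br} shows that each player's update is uniquely determined, but we make no claim about convergence.

\end{document}
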